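\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\ol}{\overline}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\oA}{\overline{\mathbf{A}}}
\newcommand{\oD}{\overline{\mathbf{D}}}
\newcommand{\oP}{\overline{\mathbf{P}}}
\newcommand{\oL}{\overline{\mathbf{L}}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\ophi}{\overline{\phi}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}
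\title{Square-Root Dependence on the Singular Gap for Stationary Distributions of General Random Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the stationary distribution of the walk on a random directed graph with independent arcs to that of the walk on the expected graph, which is assumed irreducible but need not be reversible. Let $\os$ be the singular gap of the expected walk. If the expected in- and out-degree agree at each vertex and are at least $d$, and if $d$ and $d^2\os$ exceed a large multiple of $\log n$, then the chi-squared distance is $O(d^{-1/2}+d^{-1}\os^{-1/2})$ in probability. Both terms and both hypotheses are optimal in the worst case, up to constants. For unbalanced expected graphs the same result holds with $d$ replaced by an effective degree, and with $\os$ divided by a factor at most logarithmic in that degree. This improves a bound of Kenter, which has order at least $d^{-1/3}$ divided by a random gap and grows with the global spread of the stationary distribution. We also show that the singular gap concentrates under the same hypotheses, and we give an application to PageRank.
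\end{abstract}

\section{Introduction}

Many ranking algorithms turn data into a directed graph and report the stationary distribution of a walk on it. To explain when such a ranking can be trusted, Kenter \cite{Kenter} considered graphs whose arcs appear independently with arbitrary probabilities. He compared the stationary distribution $\phi$ of the random transition matrix $\bP$ with the stationary distribution $\ophi$ of the transition matrix $\oP$ of the expected graph. His theorem assumes that the minimum expected degree $d$ is at least a power of the number $n$ of vertices. It bounds the chi-squared distance from $\phi$ to $\ophi$ by a quantity which is at least
\begin{equation}\label{kenter}
\mathcal B=\frac1{d^{1/3}}\left(\frac{\ophi_{max}}{\ophi_{min}}\right)^{1/2}\frac1{\sigma_2(\bI-\bP)},
\end{equation}
where $\sigma_2$ denotes the second smallest singular value.

Much more is known for particular rapidly mixing models. Cooper and Frieze \cite{CF} determined $\phi$ entrywise for the directed Erd\H{o}s--R\'enyi graph; see also van Belle and Klimovsky \cite{BK}. The directed configuration model was studied by Bordenave, Caputo, and Salez \cite{BCS} and by Caputo and Quattropani \cite{CQ}, and random edge weights by Calvert, den Hollander, and Randall \cite{CHR}.

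For general expected graphs, the closest results we know come from spectral ranking, where the expected chain is reversible. The perturbation bounds of Negahban, Oh, and Shah \cite{NOS} and of Chen, Fan, Ma, and Wang \cite{CFMW} require $\|\bP-\oP\|$ to be smaller than the gap $\os$ of $\oP$. This norm is typically of order $d^{-1/2}$, so they need $d\,\os^2\gtrsim1$ and give an error of order $(d\,\os^2)^{-1/2}$. Recently Yang and Ma \cite{YM} went further for the Bradley--Terry--Luce model. On a $d$-regular comparison graph with bounded $\ophi_{max}/\ophi_{min}$, they need $d\,\os\gtrsim\log n$ and obtain the error $(d\,\os)^{-1/2}$ up to logarithms. Their bound is entrywise and their model is different, so it is not a special case of ours.

In this paper we show that the parameter governing Kenter's problem is $d^2\os$, where $d$ is suitably interpreted for unbalanced graphs and $\os$ is the singular gap in the sense of Chatterjee \cite{Chat}. Theorem \ref{mainresult} allows degrees of order $\log n$, and it allows a gap far smaller than $\|\bP-\oP\|^2$. Its bound is deterministic and involves ratios of stationary probabilities only across single arcs. For non-reversible chains the singular gap can be as large as the square root of the spectral gap of the additive reversibilization, and it is never less than half of that gap \cite[Theorem 1.3]{Chat}. A bound in terms of $\os$ is therefore stronger than the same bound in terms of that spectral gap.

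The proof rescales the rows of $\bI-\bP$ so as to cancel the leading effect of the degree fluctuations. We then measure the remaining error against the Dirichlet form of $\oP$, as Cohen et al.\ \cite{Cohen} do for Eulerian sparsifiers. As in the work of Spielman and Srivastava \cite{SS}, the matrix variances that arise are sums of effective resistances. Our main technical step is a weighted bound on what remains of these resistances after one step of the walk. For undirected graphs, the splitting of a resistance into a degree term and a remainder was used by von Luxburg, Radl, and Hein \cite{LRH}.

Section \ref{pre} fixes notation and Section \ref{main} states the results. The tools come next: a perturbation bound in Section \ref{pert}, resistance estimates in Section \ref{resist}, and concentration inequalities in Section \ref{concen}. They are combined in Section \ref{mainproof}. Sections \ref{exampleGR}--\ref{examplePR} contain examples, including the matching lower bounds.

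\section{Preliminaries}\label{pre}

Let $n\ge2$, and let $\oA$ be an irreducible $n\times n$ matrix with entries in $[0,1]$. The random adjacency matrix $\bA$ has independent Bernoulli entries with $\E\bA=\oA$. Loops are allowed. Let $\bD$ and $\oD$ be the diagonal matrices of the out-degrees $d_i^{out}$ and of their expectations $\ol d_i^{out}$. We put
\[ \bP=\bD^{-1}\bA,\qquad \oP=\oD^{-1}\oA,\qquad \oL=\bI-\oP . \]
A stationary distribution is an invariant probability vector; aperiodicity is never needed. The stationary distribution of $\oP$ is $\ophi$, which we abbreviate to $\pi$ in computations.

Products and quotients of vectors are entrywise, and $\bone$ is the all-ones vector. Unless stated otherwise, norms, orthogonality and adjoints refer to
\[ \ip fg=\sum_i\pi_if_ig_i,\qquad \|f\|^2=\ip ff . \]
The \emph{chi-squared norm} is $\|x\|_{2,\ophi}=\|x/\pi\|$. It is at least $\|x\|_1=\sum_i|x_i|$. The \emph{singular gap} of a matrix $\bM$ with $\bM\bone=0$ is its second smallest singular value in this inner product:
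\[ \sigma(\bM)=\min\{\|\bM f\|:\ \|f\|=1,\ f\perp\bone\}. \]
We write $\os=\sigma(\oL)$, so that $0<\os\le2$.

The letter $e$ always denotes a \emph{possible arc}, that is, a pair $e=(i,j)$ with $\oA_{ij}>0$. In a sum over $e$, the letters $i$ and $j$ denote its tail and head. The \emph{effective degree} is
\[ \Delta=\min_{e}\ \ol d_i^{out}\min\{1,\pi_j/\pi_i\}. \]
We call $\oA$ \emph{balanced} if the expected in- and out-degree agree at every vertex. In that case $\pi$ is proportional to the expected degrees, $\Delta$ is the minimum expected degree, and we set $\rho=1$. Otherwise we set $\rho=\max_e\max\{\pi_i/\pi_j,\pi_j/\pi_i\}$. In both cases $\Delta\ge\ol d_{min}^{out}/\rho$. We assume throughout that $\Delta\ge1$, and we define
\[ \Lambda=\log\big(4\min\{\rho,\Delta\}\big)\ge1 . \]

For a possible arc $e$, let
\[ s_e=\pi_i/\ol d_i^{out},\qquad w_e=s_e\oA_{ij}=\pi_i\oP_{ij},\qquad \xi_e=\bA_{ij}-\oA_{ij}, \]
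and let $w_{ij}=0$ for all other pairs. The row sums and the column sums of $w$ are both given by $\pi$. By the definition of $\Delta$,
\begin{equation}\label{small}
w_e\le s_e\le\frac{\min\{\pi_i,\pi_j\}}\Delta,\qquad \E(s_e\xi_e)^2\le w_es_e .
\end{equation}
We write $\nabla_ef=f_i-f_j$. For $\lambda>0$ we put
\[ \cE(f)=\ip f{\oL f}=\frac12\sum_ew_e(\nabla_ef)^2,\qquad \|f\|_\lambda^2=\cE(f)+\lambda\|f\|^2 . \]
The letter $C$ denotes an absolute constant which may change from line to line.

\section{Main Result}\label{main}

Define the \emph{weighted in-degree vector} $\psi$ by $\psi_j=\sum_i\ophi_i\bA_{ij}/\ol d_i^{out}$. Its mean is $\ophi$. When $\oA$ is balanced, $\psi$ is the vector of in-degrees divided by the expected number of arcs.

\begin{thm}[Concentration of $\phi$]\label{mainresult}
There are absolute constants $K$ and $C$ with the following property. Let $\oA$ be irreducible, let $\ell\ge1$, and suppose that
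\begin{equation}\label{hyp}
\Delta\ge K\ell\qquad\text{and}\qquad\Delta^2\,\os\ge K\Lambda\ell .
\end{equation}
Then there is an event $\Omega$ of probability at least $1-14ne^{-\ell}$ on which all out-degrees are positive, $\bP$ has a unique stationary distribution $\phi$, and
\begin{equation}\label{whp}
\|\phi-\ophi\|_{2,\ophi}\le\frac4{\sqrt\Delta}+\frac C\Delta\sqrt{\frac{\Lambda\ell}{\os}},
\qquad
\|\phi-\psi\|_{2,\ophi}\le\frac C\Delta\sqrt{\frac{\Lambda\ell}{\os}} .
\end{equation}
In mean square the factor $\ell$ is not needed:
\begin{equation}\label{ms}
\Big(\E\,1_\Omega\|\phi-\ophi\|_{2,\ophi}^2\Big)^{1/2}\le\frac1{\sqrt\Delta}+\frac C\Delta\sqrt{\frac\Lambda{\os}},
\qquad
\E\,1_\Omega\|\phi-\psi\|_{2,\ophi}^2\le\frac{C\Lambda}{\Delta^2\os}.
\end{equation}
\end{thm}

\begin{thm}[Concentration of the singular gap]\label{gapresult}
Let $\oA$ be irreducible, let $\ell\ge1$, and let $\Delta\ge K\ell$. If $\Delta^2\os\ge K\Lambda\ell$, then on $\Omega$
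\[ \left|\frac{\sigma(\bI-\bP)}{\os}-1\right|\le C\left(\frac\ell\Delta+\frac{\Lambda\ell}{\Delta^2\os}\right)^{1/2}\le\frac12 . \]
If $\Delta^2\os<K\Lambda\ell$, then $\Delta^2\sigma(\bI-\bP)\le2K\Lambda\ell$ with probability at least $1-14ne^{-\ell}$.
\end{thm}

One should think of $\ell=2\log n$. The term $\Delta^{-1/2}$ is the fluctuation of the weighted in-degrees, and a small gap does not amplify it. The gap affects only the remainder $\phi-\psi$, and only through its square root. The factor $\Lambda$ is bounded if $\oA$ is balanced, however uneven the degrees are. It is also bounded if $\ophi$ changes by a bounded factor across each arc, even when $\ophi$ has exponentially small entries. Sections \ref{exampleCL} and \ref{exampleGNP} show that, among models with bounded $\Lambda$, the two hypotheses in \eqref{hyp} and the two terms of the first bound in \eqref{ms} are optimal in the worst case, up to constants.

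Theorem \ref{gapresult} lets us compare directly with \eqref{kenter}, although $\mathcal B$ is random. Let $\kappa=\ophi_{max}/\ophi_{min}$, and let $\sigma_2=\sigma_2(\bI-\bP)$ be the Euclidean singular value. Then $\Delta\ge d/\kappa$, and $\sigma(\bI-\bP)\ge\sigma_2/\sqrt\kappa$ by the min-max principle. Also $\sigma_2\le2$, because the squared Frobenius norm of $\bI-\bP$ is at most $2n$. Substituting $\kappa=\mathcal B^2d^{2/3}\sigma_2^2$ gives
\[ \frac1\Delta\le\frac{4\mathcal B^2}{d^{1/3}},\qquad\frac1{\Delta^2\sigma(\bI-\bP)}\le\frac{16\mathcal B^5}{d^{1/3}} . \]
Suppose, as in \cite{Kenter}, that $d$ is at least a fixed power of $n$. Take $\ell=2\log n$ and note that $\Lambda\le\log4n$. The two theorems show that, outside an event of probability $O(1/n)$,
\[ \mathcal B\le1\quad\text{implies}\quad\|\phi-\ophi\|_{2,\ophi}\le\frac{C\log n}{d^{1/6}}\,\mathcal B . \]
So the gain is a power of the degree whenever the earlier bound is at most $1$.

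\section{Perturbation Properties of Random Walks}\label{pert}

This section shows that a perturbation which is small relative to $\|\cdot\|_{\os}$ preserves the singular gap, and that its effect on the stationary distribution scales as $\os^{-1/2}$.

\begin{prop}\label{perturb}
Let $\lambda\ge\os$ and $0\le\beta\le1/6$. Suppose that $\bM\bone=0$ and
\[ |\ip g{(\bM-\oL)f}|\le\beta\|g\|_\lambda\|f\|_\lambda\qquad\text{for all }f,g . \]
\begin{enumerate}
\item[(a)] We have $\sigma(\bM)\le\lambda/(1-3\beta)$.
\item[(b)] If $\lambda=\os$, then $\sigma(\bM)\ge(1-3\beta)\os$.
\item[(c)] If $\lambda=\os$, $\bM^*u=0$ and $\ip u\bone=1$, then
\[ \|u-\bone\|\le\frac{5r}{\sqrt{\os}},\qquad\text{where}\quad r=\sup_{f\ne0}\frac{|\ip\bone{\bM f}|}{\|f\|_\lambda}. \]
\end{enumerate}
\end{prop}

\begin{proof}
Taking $g=f$ in the hypothesis gives, for every $f$,
\begin{equation}\label{coercive}
(1-\beta)\|f\|_\lambda^2\le\ip f{\bM f}+\lambda\|f\|^2 .
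\end{equation}

(a) We may assume $\sigma(\bM)>\lambda$. Choose a unit vector $f\perp\bone$ with $\|\oL f\|=\os$. Then $\|f\|_\lambda^2\le2\lambda$. The range of $\bM^*$ is $\bone^\perp$, so there is $g$ with $\bM^*g=f$ and $\|g\|\le1/\sigma(\bM)\le1/\lambda$. By \eqref{coercive}, $(1-\beta)\|g\|_\lambda^2\le2/\lambda$. Hence
\[ 1=\ip g{\bM f}\le\|g\|\,\|\oL f\|+\frac{2\beta}{\sqrt{1-\beta}}\le\frac\lambda{\sigma(\bM)}+3\beta . \]

(b) It suffices to consider unit vectors $f\perp\bone$ with $\|\bM f\|\le\lambda$. For these, \eqref{coercive} gives $(1-\beta)\|f\|_\lambda^2\le2\lambda$. Choose $g$ with $\oL^*g=f$ and $\|g\|\le1/\lambda$. Since $\cE(g)=\ip fg$, we have $\|g\|_\lambda^2\le2/\lambda$. Hence $1=\ip g{\oL f}\le\|\bM f\|/\lambda+3\beta$.

(c) Put $x=u-\bone$ and $R=r+\beta\|x\|_\lambda$. Since $\ip x{\bM f}=-\ip\bone{\bM f}$,
\[ |\ip x{\oL f}|\le R\|f\|_\lambda\qquad\text{for all }f . \]
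The choice $f=x$ gives $\cE(x)\le R\|x\|_\lambda$. As $x\perp\bone$, we may also choose $f\perp\bone$ with $\oL f=x$. Then $\|f\|\le\|x\|/\lambda$ and $\|f\|_\lambda^2\le2\|x\|^2/\lambda$, so
\[ \lambda\|x\|^2\le R\sqrt{2\lambda}\,\|x\|\le\sqrt2R\|x\|_\lambda . \]
Adding the two estimates gives $\|x\|_\lambda\le(1+\sqrt2)(r+\beta\|x\|_\lambda)$. Therefore $\sqrt\lambda\|x\|\le\|x\|_\lambda\le5r$.
\end{proof}

\section{Resistances After One Step}\label{resist}

In this section and the next, $\lambda>0$ is arbitrary. For a linear functional $v$ on $\mathbb R^n$, write $|v|=\sup_{f\neq0}|v(f)|/\|f\|_\lambda$. Thus $|\nabla_e|^2$ is an effective resistance across $e$. We need its smoothed version $|v_e|^2$, where
\[ v_e(f)=\nabla_e(\oP f). \]
We also define a number $\eps>0$ and a Euclidean norm $[\,\cdot\,]$ by
\[ \eps^2=\frac1\Delta+\frac\Lambda{\Delta^2\lambda},\qquad[g]^2=\eps^2\cE(g)+\frac\Lambda{\Delta^2}\|g\|^2 . \]
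They satisfy $[g]\le\eps\|g\|_\lambda$ and $[\bone]=\sqrt\Lambda/\Delta$. The aim of the section is the following inequality.

\begin{prop}\label{weighted}
For every $g\in\mathbb R^n$,
\[ \sum_ew_es_e|v_e|^2g_i^2\le C[g]^2 . \]
\end{prop}

\begin{lem}\label{basic}
We have $\|\oL f\|^2\le2\cE(f)$ and $\sum_ew_ev_e(f)^2\le20\cE(f)$. If $k$ is an endpoint of $e$, then
\begin{equation}\label{point}
s_e(\oL f)_k^2\le\frac{2\cE(f)}\Delta,\qquad s_e(\oP f)_k^2\le\frac{\|f\|^2}{\Delta^2},\qquad s_ef_k^2\le4[f]^2 .
\end{equation}
Consequently $s_e\le\Delta^{-2}$, and
\begin{equation}\label{res}
s_e|v_e|^2\le\frac4{\Delta^2\lambda}\le4\eps^2,\qquad s_e|\nabla_e|^2\le\frac{16}\Delta+2s_e|v_e|^2\le16\eps^2 .
\end{equation}
\end{lem}

\begin{proof}
Jensen's inequality and \eqref{small} give
\begin{equation}\label{jensen}
\pi_k(\oL f)_k^2\le\sum_xw_{kx}(f_k-f_x)^2,\qquad\pi_k(\oP f)_k^2\le\sum_xw_{kx}f_x^2\le\frac{\|f\|^2}\Delta .
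\end{equation}
Summing the first inequality over $k$ gives $\|\oL f\|^2\le2\cE(f)$. Since $v_e(f)=\nabla_ef-\nabla_e\oL f$, we get $\sum_ew_ev_e(f)^2\le4\cE(f)+8\|\oL f\|^2\le20\cE(f)$. The first two bounds in \eqref{point} follow from $s_e\le\pi_k/\Delta$, and the second of them with $f=\bone$ gives $s_e\le\Delta^{-2}$. The remaining bounds follow from these two, the identity $f=\oL f+\oP f$, and $(x+y)^2\le2x^2+2y^2$.
\end{proof}

Let $c_{xy}=(w_{xy}+w_{yx})/2$ and $c(x,U)=\sum_{i\in U}c_{xi}$. Then $\sum_yc_{xy}=\pi_x$ and $c_{xy}\le\pi_x/\Delta$. We write $e\subset U$ if both endpoints of $e$ lie in $U$. Foster's theorem bounds $\sum_{e\subset U}w_e|\nabla_e|^2$ by $2|U|$. The next lemma shows that smoothing gains a factor $\Delta$, up to a boundary term.

\begin{lem}\label{foster}
For every vertex set $U$, with the convention $0/0=0$,
\[ \sum_{e\subset U}w_e|v_e|^2\le192\left(\frac{|U|}\Delta+\sum_{x\notin U}\sum_{i\in U}\frac{c_{ix}^2}{\pi_i\,c(x,U)}\right). \]
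\end{lem}

\begin{proof}
Let $c'_{xy}=c_{xy}$ if $x\in U$ or $y\in U$, and let $c'_{xy}=0$ otherwise. Put $\pi'_x=\sum_yc'_{xy}$. This equals $\pi_x$ for $x\in U$ and $c(x,U)$ for $x\notin U$. On $W=\{x:\pi'_x>0\}$, the stochastic matrix $\bS_{xy}=c'_{xy}/\pi'_x$ is self-adjoint with respect to the weights $\pi'$. Let $(\chi_k)$ be an eigenbasis, orthonormal for these weights, with eigenvalues $\mu_k$. If $f=\sum_k\hat f_k\chi_k$ on $W$, then
\[ \cE'(f):=\frac12\sum_{x,y}c'_{xy}(f_x-f_y)^2=\sum_k(1-\mu_k)\hat f_k^2\le\cE(f). \]

The form $Q(f)=\sum_{e\subset U}w_ev_e(f)^2$ depends only on the values of $f$ on $W$. For every $F$ we have $\sum_{e\subset U}w_e(\nabla_eF)^2\le4\sum_{i\in U}\pi_iF_i^2$. We also have $\sum_{i\in U}\sum_xw_{ix}(f_i-f_x)^2\le2\cE'(f)$. Taking $F=\oP f$, and then $F=\oL f$ together with \eqref{jensen}, we obtain
\begin{equation}\label{twoQ}
Q(f)\le4\sum_{i\in U}\pi_i(\oP f)_i^2,\qquad Q(f)\le20\,\cE'(f).
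\end{equation}
In particular $v_e(\chi_k)=0$ when $e\subset U$ and $\mu_k=1$. By Cauchy--Schwarz, $|v_e|^2\le\sum_{\mu_k<1}v_e(\chi_k)^2/(1-\mu_k)$ for $e\subset U$. Hence
\[ \sum_{e\subset U}w_e|v_e|^2\le\sum_{\mu_k<1}\frac{Q(\chi_k)}{1-\mu_k}. \]

Put $T=\sum_{i\in U}\sum_{x\in W}c_{ix}^2/(\pi_i\pi'_x)$. Then $\sum_k\mu_k^2=\operatorname{tr}\bS^2\le2T$, so at most $8T$ eigenvalues are at least $1/2$. Each of these contributes at most $20$, by the second bound in \eqref{twoQ}. By the first bound, Parseval's identity and $w_{ix}\le2c_{ix}$, the other eigenvalues contribute at most
\[ 8\sum_{i\in U}\pi_i\sum_k(\oP\chi_k)_i^2=8\sum_{i\in U}\sum_{x\in W}\frac{w_{ix}^2}{\pi_i\pi'_x}\le32T . \]
The total is at most $192T$. Finally, the terms of $T$ with $x\in U$ sum to at most $|U|/\Delta$, because $c_{ix}/\pi_x\le1/\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{weighted}]
If $\oA$ is balanced, then $s_e$ does not depend on $e$, and we let $\tau_x$ be this common value. Otherwise we let $\tau_x=\pi_x/\Delta$. In both cases $s_e\le\min\{\tau_i,\tau_j\}$ and $\tau_x\le\pi_x/\Delta$, and $\tau_y\le\rho\tau_x$ whenever $c_{xy}>0$. Put $\theta_x=\tau_xg_x^2$. Then
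\[ s_eg_i^2\le2\min\{\theta_i,\theta_j\}+2s_e(\nabla_eg)^2 . \]
By \eqref{res}, the second term contributes at most $16\eps^2\cE(g)$ to the sum we are bounding. For the first term, apply Lemma \ref{foster} to $U_t=\{x:\theta_x>t\}$ and integrate over $t>0$. This gives
\[ \sum_ew_e|v_e|^2\min\{\theta_i,\theta_j\}\le192\left(\frac{\|g\|^2}{\Delta^2}+\sum_{x,i}I_{xi}\right),\qquad I_{xi}=\frac{c_{ix}^2}{\pi_i}\int_{\theta_x}^{\theta_i}\frac{dt}{c(x,U_t)}, \]
where the last sum runs over pairs with $c_{ix}>0$ and $\theta_i>\theta_x$.

Consider first the pairs with $|g_i|>2|g_x|$. In the integral we have $c(x,U_t)\ge c_{ix}$, so
\[ I_{xi}\le\frac{c_{ix}\theta_i}{\pi_i}\le\frac{c_{ix}g_i^2}\Delta\le\frac{4c_{ix}(g_i-g_x)^2}\Delta . \]
These pairs contribute at most $8\cE(g)/\Delta$.

Now fix $x$, and let $N_x$ be the set of remaining indices $i$, those with $|g_i|\le2|g_x|$. Suppose that $N_x$ is not empty. For $i\in N_x$,
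\[ 0<\theta_i\le4\rho\,\theta_x,\qquad\frac{\theta_i}{\pi_i}\le\frac{4g_x^2}\Delta . \]
We bound $\sum_{i\in N_x}I_{xi}$ in two ways. For $t<\theta_i$ we have $1/\pi_i\le4g_x^2/(\Delta t)$. Moreover $\sum_{i\in U_t}c_{ix}^2\le c(x,U_t)\pi_x/\Delta$. Thus
\[ \sum_{i\in N_x}I_{xi}\le\int_{\theta_x}^{4\rho\theta_x}\frac{4g_x^2}{\Delta t}\cdot\frac{\pi_x}\Delta\,dt=\frac{4\pi_xg_x^2}{\Delta^2}\log(4\rho). \]
Alternatively, list $N_x$ as $i_1,i_2,\dots$ in non-increasing order of $\theta$, and put $S_m=c_{i_1x}+\dots+c_{i_mx}\le\pi_x$, with $S_0=0$. For $t<\theta_{i_m}$ we have $c(x,U_t)\ge S_m$. Also $c_{i_mx}/S_m\le\min\{1,\pi_x/(\Delta y)\}$ for $S_{m-1}<y\le S_m$. Thus
\[ \sum_{i\in N_x}I_{xi}\le\frac{4g_x^2}\Delta\sum_m\frac{c_{i_mx}^2}{S_m}\le\frac{4g_x^2}\Delta\int_0^{\pi_x}\min\Big\{1,\frac{\pi_x}{\Delta y}\Big\}\,dy=\frac{4\pi_xg_x^2}{\Delta^2}(1+\log\Delta). \]
The smaller of the two bounds is at most $4\Lambda\pi_xg_x^2/\Delta^2$. Summing over $x$ completes the proof.
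\end{proof}

\section{Concentration of the Rescaled Laplacian}\label{concen}

The relative fluctuations of the out-degrees and of the weighted in-degrees are
\[ a_i=\frac{d_i^{out}}{\ol d_i^{out}}-1=\frac1{\pi_i}\sum_js_{ij}\xi_{ij},\qquad b_j=\frac{\psi_j}{\pi_j}-1=\frac1{\pi_j}\sum_is_{ij}\xi_{ij}. \]
Put $z=b-a$ and $h=(\bone+z)(\bone+a)=\bone+b+az$. The \emph{rescaled Laplacian} is
\[ \bM=\diag(\bone+z)\,\oD^{-1}(\bD-\bA). \]
When all out-degrees are positive, $\bM=\diag(h)(\bI-\bP)$.

\begin{prop}\label{form}
Let $\lambda>0$ and $\ell\ge1$, and suppose that $\eta:=\eps\sqrt\ell\le1/10$. There is an event $\Omega$ of probability at least $1-14ne^{-\ell}$ on which the conclusions of Lemma \ref{degrees} below hold, all out-degrees are positive, $\|h-\bone\|_\infty\le3\eta$, and, for all $f$ and $g$,
\begin{equation}\label{formbound}
|\ip g{(\bM-\oL)f}|\le C_1\sqrt\ell\,[g]\,\|f\|_\lambda\le C_1\eta\,\|g\|_\lambda\|f\|_\lambda .
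\end{equation}
Here $C_1$ is an absolute constant.
\end{prop}

\begin{lem}[Matrix Bernstein inequality {\cite[Theorem 1.6]{Tropp}}]\label{bern}
Let $Z_k$ be finitely many independent centered $n_1\times n_2$ random matrices, each of spectral norm at most $R$. Suppose that $\sum_k\E Z_kZ_k^T$ and $\sum_k\E Z_k^TZ_k$ have spectral norm at most $V$. Then, for $t>0$, the spectral norm of $\sum_kZ_k$ is at least $t$ with probability at most
\[ (n_1+n_2)\exp\left(\frac{-t^2/2}{V+Rt/3}\right). \]
\end{lem}

\begin{lem}[Random bilinear forms]\label{bilinear}
Let $\|\cdot\|'$ and $\|\cdot\|''$ be Euclidean norms on $\mathbb R^n$. Let $X_e$ and $Y_e$ be deterministic linear functionals, with respective dual norms $|X_e|'$ and $|Y_e|''$. Suppose that $s_e|X_e|'|Y_e|''\le B/\sqrt\ell$ for all $e$, and that for all $f$ and $g$
\[ \sum_ew_es_e(|Y_e|'')^2X_e(g)^2\le(B\|g\|')^2,\qquad\sum_ew_es_e(|X_e|')^2Y_e(f)^2\le(B\|f\|'')^2 . \]
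Then, with probability at least $1-2ne^{-\ell}$,
\[ \Big|\sum_es_e\xi_eX_e(g)Y_e(f)\Big|\le2B\sqrt\ell\,\|g\|'\|f\|''\qquad\text{for all }f,g . \]
\end{lem}

\begin{proof}
Write $X_e$ and $Y_e$ as vectors in orthonormal coordinates for the two norms. By \eqref{small}, Lemma \ref{bern} applies to $Z_e=s_e\xi_eX_eY_e^T$ with $V=B^2$ and $R=B/\sqrt\ell$. Take $t=2B\sqrt\ell$.
\end{proof}

\begin{lem}[Concentration of degrees]\label{degrees}
Let $\ell\ge1$ and $\Delta\ge4\ell$. With probability at least $1-8ne^{-\ell}$,
\[ \|a\|_\infty,\|b\|_\infty\le2\sqrt{\ell/\Delta},\qquad\|a\|,\|b\|\le4/\sqrt\Delta,\qquad|\ip b\bone|\le2\sqrt\ell/\Delta, \]
and, for all $g$,
\begin{equation}\label{mult}
\|ag\|^2,\ \|bg\|^2\le\frac{32}\Delta\|g\|^2+4\cE(g).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{small}, $b_j$ is a sum of independent centered terms which are bounded by $1/\Delta$ and have total variance at most $1/\Delta$. The scalar case of Lemma \ref{bern} gives
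\[ \Prob(|b_j|\ge t)\le2e^{-3\Delta t^2/8}\qquad(0<t\le1). \]
Hence $\|b\|_\infty\le2\sqrt{\ell/\Delta}\le1$ except with probability $2ne^{-\ell}$.

Let $y_j=\Delta\min\{b_j^2,1\}$. Integrating the tail bound gives $\E e^{y_j/8}\le2$. The $y_j$ depend on different columns of $\bA$, so they are independent. For fixed $i$, the weights $\Delta w_{ij}/\pi_i$ lie in $[0,1]$ and sum to $\Delta$. By the inequalities of Jensen and Markov,
\[ \Prob\Big(\sum_j\frac{\Delta w_{ij}}{\pi_i}y_j>16\Delta\Big)\le2^\Delta e^{-2\Delta}\le e^{-\ell}. \]
So, excluding a further event of probability $ne^{-\ell}$, we have $\sum_jw_{ij}b_j^2\le16\pi_i/\Delta$ for all $i$. Summing over $i$ gives $\|b\|^2\le16/\Delta$. Moreover
\[ \|bg\|^2=\sum_ew_eb_j^2g_j^2\le2\sum_ew_eb_j^2g_i^2+2\sum_ew_e(\nabla_eg)^2\le\frac{32}\Delta\|g\|^2+4\cE(g). \]
The same argument, with rows and columns exchanged, applies to $a$.

Finally, $\ip b\bone=\sum_es_e\xi_e$. Since $s_e\le\Delta^{-2}$, its terms are bounded by $\Delta^{-2}$ and its variance is at most $\Delta^{-2}$. By Lemma \ref{bern}, the stated bound on it fails with probability at most $2e^{-\ell}$.
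\end{proof}

\begin{proof}[Proof of Proposition \ref{form}]
Let $N(g,f)=\sum_es_e\xi_eg_i\nabla_ef$. Then
\[ \ip g{\oD^{-1}(\bD-\bA)f}=\ip g{\oL f}+N(g,f), \]
and therefore $\ip g{(\bM-\oL)f}=N(g,f)+\ip z{g\,\oL f}+N(zg,f)$. For every $F$ we have
\[ \ip zF=-\sum_es_e\xi_e\nabla_eF,\qquad\nabla_e(gF)=g_i\nabla_eF+(\nabla_eg)F_j . \]
Using these two identities and $f-\oL f=\oP f$, we obtain
\begin{equation}\label{identity}
\ip g{(\bM-\oL)f}=\sum_es_e\xi_e\,g_i\,v_e(f)-\sum_es_e\xi_e(\nabla_eg)(\oL f)_j+N(zg,f).
\end{equation}
The rescaling has replaced $\nabla_e$ by the smaller functional $v_e$ in the first sum. We apply Lemma \ref{bilinear} to each of the three terms, always with $\|\cdot\|''=\|\cdot\|_\lambda$.

\emph{First term.} Take $\|\cdot\|'=[\,\cdot\,]$, $X_e(g)=g_i$ and $Y_e=v_e$. By Lemma \ref{basic}, $s_e(|X_e|')^2\le4$ and $s_e|Y_e|^2\le4\eps^2$. The two sums in Lemma \ref{bilinear} are at most $C[g]^2$, by Proposition \ref{weighted}, and $80\cE(f)$, by Lemma \ref{basic}.

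\emph{Second term.} Take $\|\cdot\|'=[\,\cdot\,]$, $X_e=\nabla_e$ and $Y_e(f)=(\oL f)_j$. By \eqref{point}, $s_e(|X_e|')^2\le16$ and $s_e|Y_e|^2\le2/\Delta$. The two sums are at most $4\cE(g)/\Delta\le4[g]^2$ and $16\|\oL f\|^2\le32\cE(f)$.

\emph{Third term.} Take $X_e(y)=y_i$ and $Y_e=\nabla_e$, and let $\|\cdot\|'$ be the deterministic norm given by
\[ \|y\|_\circ^2=\frac{\|y\|^2}\Delta+\sum_ew_es_e|v_e|^2y_i^2 . \]
Then $s_e(|X_e|')^2\le1$ by \eqref{small}, and $s_e|Y_e|^2\le16\eps^2$ by \eqref{res}. The two sums are at most $16\|y\|_\circ^2$, again by \eqref{res}, and $2\cE(f)$.

In each case $s_e|X_e|'|Y_e|\le6\eps\le6/\sqrt\ell$, so Lemma \ref{bilinear} applies with an absolute constant $B$. Let $\Omega$ be the intersection of the three resulting events with the event of Lemma \ref{degrees}. On $\Omega$ we have $\|a\|_\infty,\|b\|_\infty\le2\eta$. Thus the out-degrees are positive, $\|z\|_\infty\le1$, and $\|h-\bone\|_\infty\le2\eta+8\eta^2\le3\eta$.

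On $\Omega$, the first two terms of \eqref{identity} are at most $C\sqrt\ell\,[g]\|f\|_\lambda$ in absolute value. The bound $|N(y,f)|\le C\sqrt\ell\,\|y\|_\circ\|f\|_\lambda$ holds for all $y$ at once, so we may use it for the random vector $y=zg$. By \eqref{mult} and Proposition \ref{weighted},
\[ \|zg\|_\circ^2\le\frac{128}{\Delta^2}\|g\|^2+\frac{16}\Delta\cE(g)+\sum_ew_es_e|v_e|^2g_i^2\le C[g]^2 . \]
This proves \eqref{formbound}.
\end{proof}

\begin{lem}[Second moments]\label{moments}
Let $r=\sup_{f\ne0}|\ip\bone{\bM f}|/\|f\|_\lambda$. Then
\[ \E r^2\le\frac{C\Lambda}{\Delta^2},\qquad\E\|az\|^2\le\frac C{\Delta^2},\qquad\E\ip b\bone^2\le\frac1{\Delta^2},\qquad\E\|b\|^2\le\frac1\Delta . \]
\end{lem}

\begin{proof}
The last two bounds are the variance estimates in the proof of Lemma \ref{degrees}. The same description of $a_i$ and $b_i$ as independent sums gives $\E a_i^4,\E b_i^4\le3\Delta^{-2}+\Delta^{-3}$, which proves the second bound.

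By \eqref{identity} with $g=\bone$, the number $r$ is the norm of the functional $\sum_es_e\xi_ev_e+N(z,\cdot)$. The dual norm $|\cdot|$ is Euclidean, so independence and Proposition \ref{weighted} give
\[ \E\Big|\sum_es_e\xi_ev_e\Big|^2\le\sum_ew_es_e|v_e|^2\le\frac{C\Lambda}{\Delta^2}. \]
Together with \eqref{res} and $\Lambda\le\log4\Delta$, the last inequality also shows that $\Sigma:=\sum_ew_es_e|\nabla_e|^2\le C/\Delta$.

Write $z_i=\sum_{e'}\omega_{ie'}\xi_{e'}$. The coefficient $\omega_{ie'}$ vanishes unless $i$ is an endpoint of $e'$, and then $|\omega_{ie'}|\le s_{e'}/\pi_i\le1/\Delta$. Hence $\sum_{e'}\omega_{ie'}^2\E\xi_{e'}^2\le2/\Delta$. We have
\[ N(z,\cdot)=\sum_{e,e'}\xi_e\xi_{e'}\,s_e\omega_{ie'}\nabla_e . \]
The products $\xi_e\xi_{e'}$, indexed by unordered pairs of distinct arcs, are orthogonal. So the part with $e\ne e'$ has mean square norm at most $4\Sigma/\Delta$. The part with $e=e'$ is a sum of independent terms, and its variance is at most $\Sigma/\Delta^2$. Its mean, evaluated at $f$, is at most $\Delta^{-1}\sum_ew_e|\nabla_ef|\le\sqrt{2\cE(f)}/\Delta$ in absolute value. Thus $\E|N(z,\cdot)|^2\le C/\Delta^2$.
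\end{proof}

\section{Proof of Main Result}\label{mainproof}

Take $\lambda=\max\{\os,K\Lambda\ell/\Delta^2\}$, so that $\lambda=\os$ under \eqref{hyp}. Since $\Delta\ge K\ell$, we have $\eta^2=\ell\eps^2\le2/K$. We choose $K$ large enough that $\eta\le1/10$ and $C_1\eta\le1/6$, and we let $\Omega$ be the event of Proposition \ref{form}. On $\Omega$, Proposition \ref{perturb} applies to $\bM$ with $\beta=C_1\eta$. The constants $C$ below do not depend on $K$.

\begin{proof}[Proof of Theorem \ref{gapresult}]
On $\Omega$ we have $\bM=\diag(h)(\bI-\bP)$, so
\[ (1-3\eta)\,\sigma(\bI-\bP)\le\sigma(\bM)\le(1+3\eta)\,\sigma(\bI-\bP). \]
Part (a) of Proposition \ref{perturb} gives $\sigma(\bI-\bP)\le(1+C\eta)\lambda$. If $\lambda=\os$, part (b) gives $\sigma(\bI-\bP)\ge(1-C\eta)\os$. Both assertions follow once $K$ is so large that $C\eta\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainresult}]
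Work on $\Omega$. Since $\sigma(\bI-\bP)>0$, the kernel of $\bI-\bP$ is one-dimensional, and so $\phi$ is unique. Put $u=Z\phi/(h\pi)$, with $Z>0$ chosen so that $\ip u\bone=1$. For every $f$,
\[ \ip u{\bM f}=Z\sum_i\phi_i\big((\bI-\bP)f\big)_i=0 . \]
Thus $\bM^*u=0$, and Proposition \ref{perturb}(c) gives $\|u-\bone\|\le5r/\sqrt{\os}$.

Write $hu=\bone+b+y$, where $y=az+h(u-\bone)$. Then $Z=\ip{hu}\bone=1+\ip b\bone+\ip y\bone$. Also $Z\ge1/2$, because $u\ge0$ and $h\ge1/2$. Since $\psi/\pi=\bone+b$ has norm at most $2$,
\begin{align}
\|\phi-\psi\|_{2,\ophi}&=\frac{\|y-(Z-1)(\bone+b)\|}Z\le6\|y\|+4|\ip b\bone|\notag\\
&\le6\|az\|+4|\ip b\bone|+\frac{60r}{\sqrt{\os}}.\label{final}
\end{align}
By Lemma \ref{degrees}, $\|az\|\le\|a\|_\infty\|z\|\le16\sqrt\ell/\Delta$ and $|\ip b\bone|\le2\sqrt\ell/\Delta$. The first inequality of \eqref{formbound}, with $g=\bone$, gives $r\le C_1\sqrt{\Lambda\ell}/\Delta$. As $\os\le2$ and $\Lambda\ge1$, this proves the second bound in \eqref{whp}. The first follows because $\|\psi-\ophi\|_{2,\ophi}=\|b\|\le4/\sqrt\Delta$. Using Lemma \ref{moments} in \eqref{final} instead gives the second bound in \eqref{ms}. The first then follows from $\E\|b\|^2\le1/\Delta$.
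\end{proof}

\section{Example: Gambler's Ruin}\label{exampleGR}

Divide the vertices into $k\ge3$ layers $V_1,\dots,V_k$ of equal size, and let $0<p\le1/2$. Each arc from $V_m$ to $V_{m+1}$ appears with probability $p$, and each arc from $V_m$ to $V_{m-1}$ with probability $2p$. At the ends we read $V_0=V_1$ and $V_{k+1}=V_k$. Every expected out-degree is $d=3pn/k$.

Here $\ophi$ is proportional to $2^{-m}$ on $V_m$, so \eqref{kenter} contains the factor $2^{(k-1)/2}$. On the other hand, $\rho=2$ and $\Delta=d/2$. The expected walk is reversible, and its eigenvalues other than $0$ and $1$ are among the numbers $\frac{2\sqrt2}3\cos(\pi m/k)$, $1\le m<k$. Hence $\os\ge1-2\sqrt2/3$. If $d\ge C\log n$, Theorem \ref{mainresult} gives
\[ \|\phi-\ophi\|_{2,\ophi}=O(d^{-1/2}) \]
with probability $1-O(1/n)$, however many layers there are.

Now join the layers into a cycle by reading $V_0=V_k$ and $V_{k+1}=V_1$. The model becomes balanced and non-reversible, with $\Delta=d$. The matrix $\oP$ is normal, and its nonzero eigenvalues are $(\omega+2\omega^{-1})/3$ for $\omega^k=1$. So $\os$ has order $1/k$, while the gap of the additive reversibilization has order $1/k^2$. For $d\ge C\log n$, Theorem \ref{mainresult} applies up to $k=d^2/(C\log n)$, and it gives an error $O(d^{-1/2}+\sqrt k/d)$ in probability. An argument which requires the gap to exceed $d^{-1/2}$ stops at $k$ of order $\sqrt d$.

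\section{Example: Weakly Linked Clusters}\label{exampleCL}

This example gives the lower bounds. Let $n=kd$ with $k$ even, and divide the vertices into clusters $V_1,\dots,V_k$ of size $d$. Fix $0<\gamma\le1/4$ and $0\le t\le1$. Put $q=\gamma/k$, and let $\zeta_m=1$ for odd $m$ and $\zeta_m=1+t$ for even $m$. Arcs inside a cluster, including loops, have probability $1/2$. Arcs from $V_m$ to other clusters have probability $q\zeta_m$.

The expected out-degrees lie in $[d/2,d]$. The expected walk is reversible. Indeed, for a normalizing constant $Y$, and for $i\in V_m$,
\[ Y\pi_i=\frac d{2\zeta_m}+q(n-d)\in\Big[\frac d4,d\Big],\qquad Yw_{ij}=\begin{cases}1/(2\zeta_m),&j\in V_m,\\ q,&j\notin V_m.\end{cases} \]
Any two entries of $\pi$ are within a factor $2$ of each other. It follows that $w_{ij}\ge\frac\gamma2\pi_i\pi_j$ for all pairs, and that $w_{ij}\le8\gamma\pi_i\pi_j$ for pairs in different clusters. For a reversible chain, $\os$ is the minimum over nonconstant $f$ of $\sum_{i,j}w_{ij}(f_i-f_j)^2/\sum_{i,j}\pi_i\pi_j(f_i-f_j)^2$. Testing with the indicator of a cluster for the upper bound, we find
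\[ \rho\le2,\qquad d/4\le\Delta\le d,\qquad\gamma/2\le\os\le8\gamma . \]

\begin{prop}\label{lower}
There are absolute constants $K',c_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Suppose that $d\ge K'\log n$ and $d^2\gamma\ge K'\log n$, and let $t=1/(4d\sqrt\gamma)$. Then \eqref{hyp} holds with $\ell=2\log n$, and
\[ \E\,1_\Omega\|\phi-\ophi\|_{2,\ophi}\ge\E\,1_\Omega\|\phi-\ophi\|_1\ge c_0\left(\frac1{\sqrt d}+\frac1{d\sqrt\gamma}\right). \]
\item[(b)] Suppose that $d\le\sqrt n$ and $d^2\gamma\le\frac18\log n$, and let $t=0$. With probability tending to $1$ as $n\to\infty$, at least two clusters have no outgoing arc. The walk, if defined, then has a stationary distribution supported on each of them.
\end{enumerate}
\end{prop}

\begin{proof}
(a) For large $K'$ we have $t\le1$, the hypothesis \eqref{hyp} holds, and $\Prob(\Omega^c)\le14/n$ is smaller than any prescribed constant. We use a two-point argument in the manner of Le Cam and Assouad.

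Exchanging the clusters $V_1$ and $V_2$ changes the law of $\bA$ on at most $2dn$ arcs, whose probabilities switch between $q$ and $q(1+t)\le1/4$. Each such arc contributes at most $\frac43qt^2$ to the relative entropy. The total is at most $\frac83d^2\gamma t^2=\frac16$. By Pinsker's inequality, the two laws are within $0.3$ in total variation.

Let $F$ be the event that $\phi$ is defined and unique and that $\phi(V_1)\le\phi(V_2)$. Let $F'$ be its image under the exchange. Then $\Prob(F)+\Prob(F')\ge\Prob(\Omega)\ge0.9$ and $\Prob(F')\le\Prob(F)+0.3$. So $\Prob(F\cap\Omega)\ge0.2$. Since $Y\le kd^2$, on $F$ we have
\[ \sum_{i\in V_1\cup V_2}|\phi_i-\pi_i|\ge\pi(V_1)-\pi(V_2)=\frac{d^2t}{2Y(1+t)}\ge\frac t{4k}. \]
The same holds for each of the $k/2$ pairs $V_{2m-1},V_{2m}$. Therefore
\begin{equation}\label{low1}
\E\,1_\Omega\|\phi-\ophi\|_1\ge\frac t{40}=\frac1{160\,d\sqrt\gamma}.
\end{equation}

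The arcs inside the cluster of $j$ show that $\E b_j^2\ge1/(4d)$, and we saw that $\E b_j^4\le C/d^2$. H\"older's inequality gives $\E|b_j|\ge2c_1/\sqrt d$ for an absolute constant $c_1>0$. For large $K'$ we have $\E\,1_{\Omega^c}|b_j|\le(\Prob(\Omega^c)/\Delta)^{1/2}\le c_1/\sqrt d$. Since $\|\psi-\ophi\|_1=\sum_j\pi_j|b_j|$, the second bound in \eqref{ms} gives
\begin{equation}\label{low2}
\E\,1_\Omega\|\phi-\ophi\|_1\ge\frac{c_1}{\sqrt d}-\frac C{d\sqrt\gamma}.
\end{equation}
A suitable convex combination of \eqref{low1} and \eqref{low2} proves (a).

(b) A given cluster has no outgoing arc with probability $(1-q)^{d(n-d)}\ge e^{-2d^2\gamma}\ge n^{-1/4}$. These events are independent, and there are $k\ge\sqrt n$ of them.
\end{proof}

The rate in (a) is also attained by a balanced model. Keep the assumptions on $d$ and $\gamma$, take $k=2$, and compare $t=0$ with $t=1/(4d\sqrt\gamma)$. Write $\Prob_0$ and $\Prob_t$ for the two laws. They differ on $d^2$ arcs, so their relative entropy is at most $\frac43d^2qt^2=\frac1{24}$. More generally, replace $t$ by $Ht$ for a constant $H$, with $K'$ so large that $Ht\le1$. The likelihood ratio of $\Prob_{Ht}$ to $\Prob_0$ then has second moment at most $e^{H^2/24}$ under $\Prob_0$. Under $\Prob_{Ht}$ we have $\pi(V_1)-\pi(V_2)\ge Ht/8$, and $\psi(V_1)-\psi(V_2)$ has variance at most $\Delta^{-2}$. By \eqref{ms} and Chebyshev's inequality, for a large absolute $H$ the event that $\phi$ is unique and $\phi(V_1)-\phi(V_2)\ge t$ has $\Prob_{Ht}$-probability at least $1/2$. By Cauchy--Schwarz, its $\Prob_0$-probability is at least $e^{-H^2/24}/4$. Under $\Prob_0$ the vector $\ophi$ is uniform. So for large $K'$, \eqref{low1} holds at $t=0$ with a smaller constant, and \eqref{low2} holds unchanged.

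\section{Example: $G(n,p)$}\label{exampleGNP}

In the directed Erd\H{o}s--R\'enyi graph, each arc between distinct vertices has probability $p$. The model is balanced, with $\Delta=(n-1)p$ and $\os=n/(n-1)$. The connection between $\phi$ and the in-degrees in this model is due to Cooper and Frieze \cite{CF}. Theorem \ref{mainresult} gives the following quantitative form of it.

\begin{cor}
Suppose that $C\log n/n\le p\le1/2$. Then $\|\phi-\psi\|_{2,\ophi}=O(1/(np))$ in probability, and
\[ \sqrt{\frac{np}{1-p}}\ \|\phi-\ophi\|_{2,\ophi}\longrightarrow1\qquad\text{in probability}. \]
\end{cor}

\begin{proof}
The first assertion is \eqref{ms} with $\ell=2\log n$. The quantity $\|\psi-\ophi\|_{2,\ophi}^2=\frac1n\sum_jb_j^2$ is an average of $n$ independent variables with mean $(1-p)/\Delta$ and second moment $O(\Delta^{-2})$. The second assertion now follows from Chebyshev's inequality.
\end{proof}

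If $np\le\frac12\log n$, then with probability tending to $1$ some vertex has out-degree $0$. So the first hypothesis in \eqref{hyp} cannot be weakened by more than a constant factor.

\section{Example: PageRank}\label{examplePR}

For $0<\alpha<1$ and a probability vector $\nu$, let $\phi_{\alpha,\nu}$ be the stationary distribution of $(1-\alpha)\bP+\alpha\bone\nu^T$. Define $\ophi_{\alpha,\nu}$ in the same way from $\oP$. PageRank has been studied on several inhomogeneous random graph models; see, for example, \cite{AKOR,LO}. The next bound needs no gap, and it allows $\alpha$ to be nearly as small as $\Delta^{-2}$.

\begin{cor}
Let $\oA$ be irreducible and let $\ell\ge1$. Suppose that $\Delta\ge K\ell$ and $\Delta^2\alpha\ge K\Lambda\ell$. With probability at least $1-14ne^{-\ell}$, simultaneously for all $\nu$,
\[ \|\phi_{\alpha,\nu}-\ophi_{\alpha,\nu}\|_{2,\ophi}\le C\left(\frac\ell\Delta+\frac{\Lambda\ell}{\Delta^2\alpha}\right)^{1/2}\|\nu\|_{2,\ophi}. \]
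\end{cor}

\begin{proof}
Apply Proposition \ref{form} with $\lambda=\alpha/(1-\alpha)\ge\alpha$, and work on $\Omega$. Write $\phi_{\alpha,\nu}=\pi hu$ and $\ophi_{\alpha,\nu}=\pi\ol u$. The two stationarity equations say that, for all $f$,
\[ \ip u{\bM f}+\lambda\ip{hu}f=\lambda\ip{\nu/\pi}f=\ip{\ol u}{(\oL+\lambda\bI)f}. \]
Taking $f=\ol u$ gives $\|\ol u\|_\lambda\le\sqrt\lambda\,\|\nu\|_{2,\ophi}$. Taking $f=x:=u-\ol u$ gives
\[ \|x\|_\lambda^2=\ip u{(\oL-\bM)x}+\lambda\ip{(\bone-h)u}x\le(C_1+3)\eta\,\|u\|_\lambda\|x\|_\lambda . \]
Our choice of $K$ ensures that $(C_1+3)\eta\le1/2$, so $\|x\|_\lambda\le C\eta\|\ol u\|_\lambda$. Therefore $\|hu-\ol u\|\le2\|x\|+3\eta\|\ol u\|\le C\eta\|\nu\|_{2,\ophi}$.
\end{proof}

Kenter proposed a different route to PageRank. He conjectured \cite[Conjecture 1]{Kenter} that for every graph with positive out-degrees, the matrix $\bR=\frac\alpha{n-1}(\bJ-\bI)+(1-\alpha)\bP$ satisfies $\sigma_2(\bI-\bR)^{-1}\le C/\alpha$. Here $\bJ$ is the all-ones matrix and the singular values are Euclidean. The conjecture is false. Take two disjoint stars with $m$ leaves each and arcs in both directions, and put $\vartheta=1+\alpha/(n-1)$. On the first star let $f$ equal $\vartheta$ at the center and $1-\alpha$ at the leaves. On the second star let $f$ take the opposite values. Then $\bJ f=0$, and $(\bI-\bR)f=\vartheta f-(1-\alpha)\bP f$ vanishes at the leaves and has absolute value at most $4$ at the centers. Since $(\bI-\bR)\bone=0$, we get $\sigma_2(\bI-\bR)\le4/((1-\alpha)\sqrt m)$, which tends to $0$ for fixed $\alpha$.

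\section{Conclusion}

Among models with bounded $\Lambda$, concentration of the stationary distribution is guaranteed once $\Delta$ and $\Delta^2\os$ exceed a large multiple of $\log n$, and it can fail when either is below a small multiple of $\log n$. In the first case the worst-case chi-squared error has order $\Delta^{-1/2}+\Delta^{-1}\os^{-1/2}$. For unbalanced models in which $\ophi$ changes by unbounded factors across arcs, our statements carry the factor $\Lambda\le\log4\Delta$. We do not know whether it can be removed.

\end{document}
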